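# When More Bandwidth Hurts Self-Configurable Multi-Agent Networks: The Price of Monotone Submodular Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a self-configuring network can use its bandwidth well and never perform worse when that bandwidth grows. We are motivated by distributed submodular coordination, where each of $n$ agents selects one of $K$ actions and listens to $\alpha$ neighbors of its choice. The known guarantees improve with $\alpha$, but we show that the achieved value cannot always follow them. Suppose an algorithm stays within a factor $C$ of the guarantee given by optimal neighborhoods, and loses at most a factor $D$ when $\alpha$ increases. We prove that $CD=\Omega(\log K\log n)$ for $\log^3n\le K\le n^{O(1)}$. This holds for 2nd-order submodular objectives, even with unlimited time and computation. We also present Ratchet, an algorithm that matches the bound along the whole trade-off, including exact monotonicity ($D=1$). In comparison, the state-of-the-art algorithm Anaconda has $C=\Omega(n)$ and $D=\Omega(n)$, already with four actions per agent. For general submodular objectives and unrestricted $K$, the best $D$ compatible with constant $C$ is $\Theta(\sqrt n)$.

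## I. Introduction

Teams of cameras and robots often divide a sensing task among themselves over radios that support only a few links at a time. The task is commonly written as

$$\mathrm{OPT}\triangleq\max_{a_i\in\mathcal V_i,\ i\in\mathcal N} f(\{a_i\}_{i\in\mathcal N}),\tag{1}$$

where $\mathcal N$ is the team, $\mathcal V_i$ holds the actions of agent $i$, and $f$ is non-decreasing and submodular. With full information, greedy selection attains $\mathrm{OPT}/2$ [3]. On a fixed sparse network, its guarantee depends on the topology [4], [5].

Xu and Tzoumas [1] let the agents design the topology. In their algorithm Anaconda, each agent learns which $\alpha$ neighbors overlap most with its own action, and then maximizes its marginal gain given those neighbors. Their bound improves with the captured overlap, and hence with $\alpha$. They observe the same trend in simulation. The sequel [2] sharpens the bound and treats bandit feedback.

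But a growing lower bound does not make the achieved value grow. An operator who upgrades the radios of a deployed team needs the latter, on the task at hand. This leads to the question:

*Can agents make near-optimal use of every bandwidth, and also ensure that extra bandwidth never makes them worse off? If not, what does that assurance cost?*

To our knowledge, the question has not been studied. Downie, Gharesifard, and Smith [6] bound the worst-case ratio when $f$ is evaluated only on small sets, but they do not compare two set sizes on one instance. Extra information is known to harm selfish travelers [7]. That paradox concerns equilibria, whereas our agents may run any algorithm. In supervised classification, a learner can be made monotone in its sample size at essentially no cost [8]. We find that bandwidth behaves differently.

**Contributions.** We determine the trade-off between efficiency and monotonicity up to constant factors.

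*a) Impossibility:* Every algorithm has $CD=\Omega(\log K\log n)$ on the class of objectives studied in [1] (Theorem 2). Thus, every algorithm with constant efficiency loss suffers an unbounded Braess paradox.

*b) Matching algorithm:* Ratchet attains $CD=O(\log K\log n)$ for all non-decreasing submodular objectives. One parameter moves it from $D=1$ to $C=O(1)$ (Theorem 1).

*c) Large action sets:* Without a bound on $K$ or 2nd-order submodularity, the unavoidable drop is $\Theta(\sqrt n)$ (Theorem 3).

*d) Comparison with Anaconda:* Giving each agent its first neighbor can reduce Anaconda's coverage by a factor $\Omega(n)$ (Proposition 3).

**Earlier ideas used.** Ratchet adapts the capacity-doubling technique that Bernstein, Probst Gutenberg, and Saranurak call congestion balancing [10]. A product of two logarithms also arises in decremental optimization [11]. Our equilibrium inequality is of the type introduced by Vetta [9]. The lower bounds hide information beyond the query size, as in [6], and discard the options an algorithm favors, as in online covering [12]. Doing so repeatedly within the 2nd-order submodular class requires a new construction.

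## II. Bandwidth-Monotone Coordination and Network Design

We use the notation:

- $n=|\mathcal N|\ge2$, and $K\ge2$ bounds every $|\mathcal V_i|$. The sets $\mathcal V_i$ are disjoint, and logarithms have base 2.
- A *profile* $\mathcal A=\{a_i\}_{i\in\mathcal N}$ has one action per agent.
- $f(a\mid\mathcal S)\triangleq f(\mathcal S\cup\{a\})-f(\mathcal S)$.
- $\delta_a$ is the unit mass at $a$. Vectors are compared entrywise.

**Definition 1 (Objectives).** Throughout, $f(\emptyset)=0$, and each map $\mathcal S\mapsto f(a\mid\mathcal S)$ is non-negative and non-increasing. That is, $f$ is normalized, non-decreasing, and submodular. If these maps are also supermodular, then $f$ is *2nd-order submodular*, as assumed in [1].

**Communication constraints.** All agents are within reach of one another, and each has bandwidth $\alpha\in\{0,\dots,n-1\}$. In [1], [2], an agent evaluates $f$ on one action of its own together with those of its current neighbors. Accordingly, *an algorithm at bandwidth $\alpha$ may evaluate $f$ only on sets of at most $\alpha+1$ actions.*

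Our lower bounds assume nothing else. The algorithm may be centralized and randomized, and may run for any length of time. It may also leave agents idle. We write $V_\alpha(f)$ for the expected value of its output.

**Definition 2 (Overcount).** The gain of $a\in\mathcal V_i$ under its best neighborhood is

$$r_i^\alpha(a;\mathcal A)\triangleq\min_{\mathcal J\subseteq\mathcal N\setminus\{i\},\ |\mathcal J|\le\alpha} f(a\mid\{a_j\}_{j\in\mathcal J}).$$

The *overcount* $\beta_\alpha(f)$ is the least $\beta\ge0$ such that every profile satisfies

$$\sum_{i\in\mathcal N} r_i^\alpha(a_i;\mathcal A)\le\beta f(\mathcal A).\tag{2}$$

The minimizing $\mathcal J$ maximizes the mutual information between an agent and its neighbors, as defined in [1]. The overcount is non-increasing in $\alpha$, with $\beta_0\le n$ and $\beta_{n-1}\le1$.

For an optimal profile $\{o_i\}$, submodularity gives $\mathrm{OPT}\le f(\mathcal A)+\sum_i r_i^\alpha(o_i;\mathcal A)$. Hence, agents with no regret for the rewards $r_i^\alpha$ obtain at least $\mathrm{OPT}/(1+\beta_\alpha(f))$ on average. This is the guarantee of ideal self-configuration, and we use it as the benchmark.

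**Problem 1 (Bandwidth-Monotone Coordination).** Find an algorithm with the smallest *efficiency loss* $C\ge1$ and *Braess ratio* $D\ge1$ such that, for every $f$ and all $\alpha\le\alpha'$,

$$V_\alpha(f)\ge\frac{\mathrm{OPT}}{C\,(1+\beta_\alpha(f))},\qquad V_{\alpha'}(f)\ge\frac{V_\alpha(f)}{D}.\tag{3}$$

**Remark 1 (Efficiency vs. Monotonicity).** At bandwidth $\alpha'$, the agents can recompute their solution for any $\alpha<\alpha'$. But they cannot simply keep the best of these solutions. Comparing them requires evaluating $f$ on sets of $n$ actions.

## III. The Ratchet Algorithm

Ratchet gives each action $a\in\mathcal V_i$ a *cap* $P_i(a)$ on its probability. Caps only grow. A distribution proportional to the current caps therefore retains a share of every earlier solution, whatever its hidden value. The difficulty is to keep the total cap small while still allowing good solutions at every bandwidth. We use the definitions:

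- $d_i\in\arg\max_{a\in\mathcal V_i}f(a)$, $\ \mathcal A^0\triangleq\{d_i\}_{i\in\mathcal N}$, and $\Lambda_0\triangleq\sum_i f(d_i)$;
- $h\triangleq\lceil\log K\rceil$ and $Z\triangleq2+2h\lceil\log n\rceil$;
- $\Delta(P_i)$ is the set of probability vectors $z\le P_i$ on $\mathcal V_i$.

### A. Capped Coordination

The subroutine CappedCoordination$(b,P)$ runs for $T=2Kn^2$ steps. At step $t$, agent $i$ holds $x_i^t\in\Delta(P_i)$. Its reward for $a$ is $\mathbb E\,r_i^b(a;\mathcal A)$, where $\mathcal A\sim\prod_jx_j^t$. It updates $x_i^t$ by projected gradient ascent. The subroutine returns:

- the random profile $X$ obtained by drawing $t$ uniformly and then sampling from $\prod_j x_j^t$;
- the averages $u_i(a)\triangleq\mathbb E\,r_i^b(a;X)$ and $U_i\triangleq\mathbb E\,r_i^b(X_i;X)$.

On a convex set of diameter $R$, with gradients of norm at most $G$, projected gradient ascent with step $R/(G\sqrt T)$ has regret at most $RG\sqrt T$ [13]. Here we may take $R=\sqrt2$ and $G=\sqrt Kf(d_i)$, so

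$$\langle z,u_i\rangle\le U_i+f(d_i)/n\qquad\text{for all }z\in\Delta(P_i).\tag{4}$$

### B. Cap Selection

Ratchet passes through the bandwidths $1,\dots,\alpha$ in order. It raises caps only when the team's total perceived gain falls below a target $\Lambda$.

> **Algorithm 1: Ratchet**
>
> **Input:** bandwidth $\alpha$; parameter $\lambda\in[0,1]$.
>
> 1. Set $P_i\leftarrow\delta_{d_i}+\mathrm{Uniform}(\mathcal V_i)$ for all $i$. Set $X,Y\leftarrow\mathcal A^0$ and $\Lambda\leftarrow\Lambda_0$. Start an empty list.
> 2. For $b=1,\dots,\alpha$, repeat the following while $\Lambda>\Lambda_0/n$:
>    - (a) Obtain $X$, $\{u_i\}$, $\{U_i\}$ from CappedCoordination$(b,P)$.
>    - (b) If $\sum_iU_i\ge\Lambda$, end the repetitions for this $b$.
>    - (c) Otherwise, the call is a *failure*. Append $X$ to the list. Each agent $i$ doubles its caps on $W_i\triangleq\{a:u_i(a)>U_i+f(d_i)/n\}$.
>    - (d) If the list has $2h$ entries, let $Y$ be their uniform mixture, empty the list, and halve $\Lambda$.
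> 3. Let $x_i,y_i$ be the marginals of $X,Y$. Each agent independently draws its action from
>    $$q_i\triangleq\tfrac14\big(\delta_{d_i}+P_i/Z+\lambda x_i+\lambda y_i\big),$$
>    and idles with the remaining probability.

**Lemma 1 (Size of the Caps).** Each cap doubles at most $h$ times. At all times, $\sum_aP_i(a)\le Z$ and $\delta_{d_i},x_i,y_i\le P_i$. In particular, $q_i$ has total mass at most 1.

**Proposition 1 (Approximation Performance).** When line 3 is reached,

$$\mathrm{OPT}\le2\,\mathbb Ef(Y)+4\beta_\alpha(f)\,\mathbb Ef(X)+6f(\mathcal A^0).\tag{5}$$

Intuitively, a batch of failures cannot keep doubling the caps of the optimal actions. So either the failed solutions were already good, or the target was not much smaller than $\mathrm{OPT}$.

## IV. Approximation Guarantee and Fundamental Limits

**Theorem 1 (Performance of Ratchet).** For every $\lambda\in[0,1]$, Ratchet satisfies (3) with

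$$C=\frac{48Z}{1+\lambda Z},\qquad D=2(1+\lambda Z).$$

For $\lambda=0$, it satisfies (3) with $D=1$. If idling is forbidden, playing $d_i$ instead preserves $C$ and multiplies $D$ by at most 6.

**Theorem 2 (The Paradox Is Unavoidable).** There is an absolute constant $c_0>0$ such that the following holds for all large $n$ and all $K\ge\log^3n$. Every algorithm that satisfies (3) on 2nd-order submodular objectives has

$$CD\ge c_0\,\log(\min\{K,n\})\,\log n.$$

For $\log^3n\le K\le n^{O(1)}$, the two theorems solve Problem 1 up to constant factors:

- *Cost of monotonicity:* The least efficiency loss of an algorithm that is never hurt by bandwidth is $\Theta(\log K\log n)$.
- *Cost of efficiency:* For any fixed $C\ge48$, the least Braess ratio is $\Theta(\log K\log n)$.
- *Intermediate designs:* Between these extremes, the optimal trade-off is $CD=\Theta(\log K\log n)$.

The proof of Theorem 2 uses efficiency only on instances with $\beta_\alpha\le61$, and only at bandwidths $O(\log^2n)$. It therefore applies to any algorithm that is constant-factor optimal whenever its neighborhoods leave a constant overcount.

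**Theorem 3 (Unrestricted Action Sets).** Consider all non-decreasing submodular objectives, with no bound on $K$. For every fixed $C$, any algorithm satisfying (3) has $D=\Omega(\sqrt n)$. Some algorithm has $C=O(1)$ and $D=O(\sqrt n)$.

**Remark 2 (Scope).** The lower bounds are asymptotic, and their constants are not optimized. They rely on the evaluation limit of Section II. If agents could collect actions over many rounds and evaluate $f$ on all of them together, any positive bandwidth would affect only the running time.

## V. Runtime Analysis

Ratchet calls CappedCoordination at most $\alpha+Z$ times. Besides actions, agent $i$ sends only its own numbers: $f(d_i)$ once, and $U_i$ after each call. At $\alpha=0$, it sends nothing. The expected rewards can be estimated by sampling.

**Proposition 2 (Computational Complexity).** Suppose each step of CappedCoordination estimates its rewards from $O(n^2\log(nK))$ sampled profiles. Then Theorem 1 holds with $C$ doubled, and each agent makes $O((\alpha+Z)K^2n^{\alpha+4}\log(nK))$ evaluations of $f$.

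The factor $n^\alpha$ comes from trying every neighborhood. Any cheaper rule that selects neighbors from $a$ and the other agents' actions, such as greedy selection, can replace this search. The proofs are unchanged, with $\beta_\alpha$ defined by (2) for that rule. We make no claim that Ratchet decides faster than Anaconda.

## VI. Evaluation of Anaconda in Area Monitoring

We analyze Anaconda on two weighted coverage tasks. Its output is the profile at a uniformly random step of its horizon $T$, and its rewards are normalized by a fixed constant.

**Proposition 3.** For every $n$ and all sufficiently large $T$, Anaconda has $D\ge n/21$ with $K=2$, and $C\ge n/13$ with $K=4$. Both statements hold for every rule that selects one neighbor per step when $\alpha=1$.

*Proof.* **Braess ratio.** Take disjoint regions $\Omega$ and $\Omega'$ of areas 6 and 14, and a private region of area 1 for each agent. Choose sets $E_i\subset\Omega$ of relative area $1/2$ that are independent as events. Likewise, choose independent sets $E_i'\subset\Omega'$ of relative area $1/4$. Action $g_i$ covers $\Omega$ and the private region of agent $i$. Action $e_i$ covers $E_i\cup E_i'$. The marginal gains are:

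| Neighbor's action | Gain of $g_i$ | Gain of $e_i$ |
|---|---|---|
| no neighbor | 7 | 6.5 |
| $g_j$ | 1 | 3.5 |
| $e_j$ | 4 | 4.125 |

A no-regret learner plays a strictly dominated action in an $o(1)$ fraction of the steps. Hence $V_0\to n+6$, whereas $V_1\le20+o(1)$.

**Efficiency loss.** Each agent may cover one of three shared targets of weight 1, or a private target of weight $1/2$. One well-chosen neighbor reveals any duplication, so $\beta_1\le1$. Also, $\mathrm{OPT}\ge n/2$.

Given any single neighbor, the three shared actions have average gain at least $2/3$. Multiplicative weights with rate $\eta=\Theta(T^{-1/2})$ therefore give the private action probability at most $e^{-\eta t/6}$ after $t$ updates. Hence $V_1\le3+o(1)$, and (3) forces $C\ge n/(12+o(1))$. ∎

On instances with $K\le4$, Ratchet with $\lambda=0$ has $D=1$ and $C=O(\log n)$.

## VII. Conclusion

We showed that a self-configuring network cannot both use every bandwidth near-optimally and always benefit from more of it. The optimal trade-off is $CD=\Theta(\log K\log n)$ for $\log^3n\le K\le n^{O(1)}$, and Ratchet attains it.

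**Future work.** The hard instances of Theorem 2 are 2nd-order submodular, but we do not realize them as coverage functions. The optimal trade-off for coverage remains open, as does that for 2nd-order submodular objectives with super-polynomial $K$.

## References

[1] Z. Xu and V. Tzoumas, "Performance-aware self-configurable multi-agent networks: A distributed submodular approach for simultaneous coordination and network design," arXiv:2409.01411, 2024.

[2] Z. Xu and V. Tzoumas, "Self-configurable mesh-networks for scalable distributed submodular bandit optimization," arXiv:2602.19366, 2026.

[3] M. Fisher, G. Nemhauser, and L. Wolsey, "An analysis of approximations for maximizing submodular set functions II," *Math. Programming Studies*, 1978.

[4] B. Gharesifard and S. Smith, "Distributed submodular maximization with limited information," *IEEE Trans. Control of Network Systems*, 2018.

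[5] D. Grimsman, M. Ali, J. Hespanha, and J. Marden, "The impact of information in distributed submodular maximization," *IEEE Trans. Control of Network Systems*, 2019.

[6] A. Downie, B. Gharesifard, and S. Smith, "Submodular maximization with limited function access," arXiv:2201.00724, 2022.

[7] D. Acemoglu, A. Makhdoumi, A. Malekian, and A. Ozdaglar, "Informational Braess' paradox: The effect of information on traffic congestion," *Operations Research*, 2018.

[8] O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran, and U. Stemmer, "Monotone learning," *COLT*, 2022.

[9] A. Vetta, "Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions," *FOCS*, 2002.

[10] A. Bernstein, M. Probst Gutenberg, and T. Saranurak, "Deterministic decremental reachability, SCC, and shortest paths via directed expanders and congestion balancing," *FOCS*, 2020.

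[11] J. Chen, A. Sidford, and T.-W. Tu, "Entropy regularization and faster decremental matching in general graphs," *SODA*, 2025.

[12] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor, "The online set cover problem," *SIAM J. Computing*, 2009.

[13] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[14] S. Agrawal, Y. Ding, A. Saberi, and Y. Ye, "Price of correlations in stochastic optimization," *Operations Research*, 2012.

## Appendix I. Proofs of Propositions 1 and 2 and Theorem 1

### A. Proof of Lemma 1

If $\sum_{a\in W_i}P_i(a)\ge1$, then some $z\in\Delta(P_i)$ is supported on $W_i$, contradicting (4). So each failure adds less than 1 to the total cap of each agent, and only caps below 1 are doubled. Every cap starts at $1/K$ or more, so it doubles at most $h$ times.

The target is halved at most $\lceil\log n\rceil$ times, and no call follows the last possible halving. So there are at most $2h\lceil\log n\rceil$ failures. The initial total cap is 2, which gives the bound $Z$.

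Finally, each $X$ respects the caps when it is computed, and caps never decrease. ∎

### B. Proof of Proposition 1

We show that the following holds throughout the run:

$$\mathrm{OPT}\le2\,\mathbb Ef(Y)+4\Lambda+2\Lambda_0/n.\tag{6}$$

Initially, it follows from $\mathrm{OPT}\le\Lambda_0$. It remains to check (6) after each halving.

Let $\{o_i\}$ be optimal and $v_i\triangleq f(o_i\mid\{o_j\}_{j<i})$, so that $\sum_iv_i=\mathrm{OPT}$. Consider a failure at target $\Lambda'$, and let $\mathcal I\triangleq\{i:o_i\notin W_i\}$. Then

$$\begin{aligned}
\sum_{i\in\mathcal I}v_i&\le f(\{o_i\}_{i\in\mathcal I})\le\mathbb Ef(X)+\sum_{i\in\mathcal I}\mathbb Ef(o_i\mid X)\\
&\le\mathbb Ef(X)+\sum_{i\in\mathcal I}u_i(o_i)\le\mathbb Ef(X)+\Lambda'+\Lambda_0/n.
\end{aligned}\tag{7}$$

The first three inequalities use submodularity and monotonicity. The last uses the definition of $W_i$, $U_i\ge0$, and $\sum_iU_i<\Lambda'$.

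By Lemma 1, each $i$ belongs to $\mathcal I$ in at least $h$ of the $2h$ listed failures. Averaging (7) over the list gives

$$\mathrm{OPT}/2\le\mathbb Ef(Y)+\Lambda'+\Lambda_0/n.$$

The new target is $\Lambda=\Lambda'/2$, so (6) holds.

At termination, there are two cases. Either $\Lambda\le\Lambda_0/n$, or the last call used $b=\alpha$ and passed test (b). In the latter case, (2) gives $\Lambda\le\sum_iU_i\le\beta_\alpha\mathbb Ef(X)$. This bound also holds for $\alpha=0$, where $X=\mathcal A^0$ and $\Lambda=\Lambda_0$. So in all cases

$$\Lambda\le\beta_\alpha\mathbb Ef(X)+\Lambda_0/n.\tag{8}$$

Since $\Lambda_0/n\le\max_if(d_i)\le f(\mathcal A^0)$, (6) and (8) imply (5). ∎

### C. Proof of Theorem 1

Let $F(q)$ be the expected value when the agents draw independently from sub-probability vectors $q_i$. It is non-decreasing in $q$. We need a simple correlation-gap inequality; see [14] for such bounds in general.

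**Lemma 2.** If a random, possibly partial, profile $\mathcal A'$ has marginals at most $\mu q_i$, then $\mathbb Ef(\mathcal A')\le(1+\mu)F(q)$.

*Proof.* Draw $\mathcal A$ from $q$ independently of $\mathcal A'$, and count idling as zero gain. By submodularity,

$$f(\mathcal A')\le f(\mathcal A)+\sum_if(a_i'\mid\mathcal A_{<i}).$$

Both $a_i'$ and $a_i$ are independent of $\mathcal A_{<i}$, so $\mathbb Ef(a_i'\mid\mathcal A_{<i})\le\mu\,\mathbb Ef(a_i\mid\mathcal A_{<i})$. The right sides sum to $\mu F(q)$. ∎

*Efficiency.* Let $\nu\triangleq(\lambda+1/Z)/4\le1/2$. By Lemma 1, each of $x_i,y_i,\delta_{d_i}$ is at most $q_i/\nu$. By Lemma 2, each of $\mathbb Ef(X),\mathbb Ef(Y),f(\mathcal A^0)$ is at most $3F(q)/(2\nu)$. Now (5) gives

$$\mathrm{OPT}\le(8+4\beta_\alpha)\frac{3F(q)}{2\nu}\le\frac{48Z}{1+\lambda Z}(1+\beta_\alpha)F(q).$$

*Monotonicity.* Let $p_i^\alpha\triangleq(\delta_{d_i}+P_i/Z)/4$, using the final caps at bandwidth $\alpha$. A run at $\alpha'\ge\alpha$ extends the run at $\alpha$, so $p^\alpha\le p^{\alpha'}$. Also, $p^\alpha\le q\le(1+2\lambda Z)p^\alpha$. Hence

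$$V_\alpha\le2(1+\lambda Z)F(p^\alpha)\le2(1+\lambda Z)F(p^{\alpha'})\le2(1+\lambda Z)V_{\alpha'}.$$

If $\lambda=0$, then $V_\alpha=F(p^\alpha)\le F(p^{\alpha'})=V_{\alpha'}$.

*No idling.* Playing $d_i$ instead of idling adds between 0 and $f(\mathcal A^0)$ to the value. Since $\delta_{d_i}\le4q_i$, Lemma 2 gives $f(\mathcal A^0)\le5F(q)$. ∎

### D. Proof of Proposition 2

Define $u_i$ and $U_i$ from the estimated rewards, which lie in $[0,f(d_i)]$. Then (4) and Lemma 1 hold on every sample path. So does the monotonicity argument, once the runs at different bandwidths use the same random bits.

At most polynomially many rewards in $n$ and $K$ are estimated. By Hoeffding's inequality and a union bound, with probability at least $2/3$, every estimate of every agent $i$ has error at most $f(d_i)/n$.

On this event, (7) gains one term $\Lambda_0/n$, and (8) still holds. So (5) holds with 8 in place of 6. The loss $C$ grows by a factor of at most $(10/8)(3/2)<2$.

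Each sampled profile costs an agent $O(Kn^\alpha)$ evaluations, which gives the count. ∎

## Appendix II. Proof of Theorem 2

The actions will have colors. At each of $L$ successive bandwidths, efficiency forces the algorithm to invest in colors that still look valuable. The next bandwidth exposes many of these colors as nearly redundant. Each exposed group may nevertheless be the only source of substantial value, and no output can retain all $L$ groups.

Set

$$K_0=\min\{K,n^{1/4}\},\qquad S=\lfloor\tfrac14\log n\rfloor,\qquad R=\lfloor\tfrac18\log K_0\rfloor,\qquad L=RS.$$

We prove $CD\ge L/256$, which implies the theorem. Since $D\ge1$, we may assume $C\le L$.

### A. The Instances

**Agents.** For $j=1,\dots,L$, let $\mathcal B_j$ be a group of $2L+j$ *anchors*, each with a single action. There are $N\le3L^2$ anchors. The other $n_0\ge n/2$ agents are *workers*.

**Colors.** For each scale $\ell=1,\dots,S$, there are $m=\lfloor K_0/S\rfloor$ colors $c$ of weight $w_c=2^{-\ell}$. Every worker has one action of each color.

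**Parameters.** An instance is specified by a type $t(c)\in\{1,\dots,L,\infty\}$ for each color, and by two sets of colors $\mathcal G$ and $\mathcal H$. Put

$$\sigma=\frac1{121L},\qquad\varepsilon=n^{-1/2},\qquad M=6LK_0,\qquad\Gamma=16MN^3.$$

For an integer $s\ge0$ and a set $\mathcal B$ of anchor actions, write $b_j=|\mathcal B\cap\mathcal B_j|$ and define

$$\phi(s)=\max\Big\{1-\frac{s}{6L},\,0\Big\},\qquad
\psi_c(\mathcal B)=\prod_{j=1}^L\frac{\max\{2L+j-b_j,\ \mathbf 1[t(c)\ne j]\}}{2L+j},$$

$$\Psi_c(s,\mathcal B)=w_c\max\big\{\phi(s)\psi_c(\mathcal B),\ \sigma\mathbf 1[c\in\mathcal G]\big\}+\varepsilon\max\big\{\phi(s),\ \tfrac12\mathbf 1[c\in\mathcal H]\big\}.$$

If $\mathcal S$ has anchor part $\mathcal B$ and contains $s_c$ actions of color $c$, let

$$f(\mathcal S)=g(|\mathcal B|)+\sum_c\sum_{s=0}^{s_c-1}\Psi_c(s,\mathcal B),\qquad g(b)=\Gamma\big(1-(1-1/N)^b\big).\tag{9}$$

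For $s\ge6L$, $\Psi_c(s,\mathcal B)$ equals the constant

$$\theta_c\triangleq w_c\sigma\mathbf 1[c\in\mathcal G]+\tfrac\varepsilon2\mathbf 1[c\in\mathcal H].$$

For smaller $s$, it lies in $[\theta_c,2]$. Therefore

$$g(|\mathcal B|)+\sum_cs_c\theta_c\ \le\ f(\mathcal S)\ \le\ 2\Gamma+\sum_cs_c\theta_c.\tag{10}$$

Since $L\le\log^2n$, we have $\Gamma\le n^{1/4+o(1)}$.

**Lemma 3.** The function (9) is normalized, non-decreasing, submodular, and 2nd-order submodular.

*Proof.* Normalization is clear. It suffices to show that the discrete derivatives in one, two, and three distinct actions are respectively non-negative, non-positive, and non-negative.

Suppose one of the actions belongs to a worker and has color $c$. Differentiating in it first gives $\Psi_c(s_c,\mathcal B)$. Consider the class of non-negative, non-increasing, supermodular set functions. It contains every non-negative, non-increasing, convex function of a count. It is closed under sums, products, and taking the maximum with a constant. Hence it contains $\Psi_c$, which gives the three signs.

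Suppose instead that all the actions belong to anchors, and fix the worker actions. Only terms with $s<6L$ depend on $\mathcal B$, so $f-g$ varies by at most $M$. Its derivatives of order at most three therefore have magnitude at most $4M$. The derivative of $g$ of order $d\le3$ is

$$(-1)^{d-1}\Gamma N^{-d}(1-1/N)^{|\mathcal B|}.$$

It has the required sign, and magnitude at least $\Gamma/(4N^3)=4M$. ∎

Let $\alpha_j\triangleq2L+j$ for $j=0,\dots,L$.

**Lemma 4.** Suppose all colors in $\mathcal G$ have type greater than $j$. Then the values of $f$ on sets of size at most $\alpha_j+1$ depend only on which colors have each of the types $1,\dots,j$.

*Proof.* Every term of (9) for such a set has $s+|\mathcal B|\le\alpha_j\le3L$. Thus $\phi(s)\ge1/2$, so $\mathcal H$ has no effect.

If $j<t(c)\le L$, then $\mathcal B$ cannot contain all of $\mathcal B_{t(c)}$. Hence every color with $t(c)>j$ has the same $\psi_c(\mathcal B)$ as a color of type $\infty$.

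For such a color, the factor of $\psi_c$ with the largest count is at least $1/(3L)$. Every other count satisfies $b_i\le3L/2$, so its factor is at least $1-b_i/(2L)\ge e^{-b_i/L}$. Therefore

$$\phi(s)\psi_c(\mathcal B)\ge\frac12\cdot\frac1{3L}\cdot e^{-3}\ge\sigma,$$

and $\mathcal G$ has no effect either. ∎

Suppose the types $1,\dots,j$ have been assigned, where $j<L$. Call the remaining colors *alive*. Let $G_j$ be the instance in which the alive colors have type $\infty$, $\mathcal G$ is the set of alive colors, and $\mathcal H$ contains all colors.

**Lemma 5.** $\beta_{\alpha_j}(G_j)\le61$.

*Proof.* Every profile contains all anchor actions.

- A worker with an alive color $c$ can listen to $2L+j$ anchors of $\mathcal B_{j+1}$. Its gain is then at most $w_c/(2L)+\varepsilon\le61\theta_c$.
- A worker with a color $c$ of type $t\le j$ can listen to all of $\mathcal B_t$. Its gain is then $\varepsilon=2\theta_c$.
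- The gains of the anchors total at most $Ng(1)=\Gamma\le2g(N)$.

The claim follows from the lower bound in (10). ∎

### B. Assigning the Types

We assign the types in $L$ phases, divided into $S$ windows of $R$ phases each. We maintain an invariant: before each phase of window $\ell$, no color of a scale below $\ell$ is alive, and some color of scale $\ell$ is alive.

Consider phase $j+1$, in window $\ell$. Run the algorithm on $G_j$ at bandwidth $\alpha_j$. Let $z_c$ be the expected fraction of workers that select color $c$.

By the invariant and (10), $\mathrm{OPT}\ge n_0\sigma2^{-\ell}$. Efficiency, Lemma 5, and (10) then give

$$\frac{n_0\sigma2^{-\ell}}{62C}\le V_{\alpha_j}(G_j)\le2\Gamma+n_0\varepsilon+n_0\sigma\sum_{c\text{ alive}}z_cw_c.$$

Since $2^\ell\le n^{1/4}$, we have $(2\Gamma/n_0+\varepsilon)2^\ell/\sigma\le n^{-1/4+o(1)}$. As $C\le L$, it follows for large $n$ that

$$\sum_{c\text{ alive}}z_c\,2^\ell w_c\ge\frac1{64C}.\tag{11}$$

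For each scale $\ell'\ge\ell$, let $m'$ be its number of alive colors. Give type $j+1$ to the $\lceil2^{\ell-\ell'-1}m'\rceil$ of them with the largest $z_c$. If this is the last phase of the window, also give type $j+1$ to all remaining colors of scale $\ell$.

In scale $\ell'$, the selected colors carry at least a fraction $2^{\ell-\ell'-1}$ of the alive mass. By (11),

$$\sum_{c:\,t(c)=j+1}z_c\ge\frac1{128C}.\tag{12}$$

We now verify the invariant. A phase that occurs $d\ge0$ windows before a scale's own window multiplies its alive count by $1-2^{-d-1}$, with a rounding loss of at most 1. The only exception is that scale's final phase. Since $\prod_{d\ge0}(1-2^{-d-1})>1/4$, at least $m4^{-R}-L$ of its colors are alive before that final phase. This number is positive, because $K_0^{2/3}\ge\log^2n\ge16S^2$ gives

$$m4^{-R}\ge\frac{K_0^{3/4}}{2S}\ge8SK_0^{1/12}>RS=L.$$

### C. The Drop in Value

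After phase $L$, every color has a type in $\{1,\dots,L\}$. For $j=1,\dots,L$, let $H_j$ be the instance with these types, $\mathcal G=\emptyset$, and $\mathcal H=\{c:t(c)=j\}$.

By Lemma 4, $H_j$ and $G_{j-1}$ are indistinguishable at bandwidth $\alpha_{j-1}$. So (10) and (12) give

$$V_{\alpha_{j-1}}(H_j)\ge\frac{n_0\varepsilon}{256C}\qquad\text{for every }j.$$

By Lemma 4 again, all the $H_j$ are indistinguishable at bandwidth $\alpha_L$. They therefore share one output distribution. Under it, some type $j$ is selected by at most $n_0/L$ workers in expectation. For this $j$ and large $n$,

$$V_{\alpha_L}(H_j)\le2\Gamma+\frac{n_0\varepsilon}{2L}\le\frac{n_0\varepsilon}{L}.$$

Dividing the two bounds gives $D\ge L/(256C)$. ∎

## Appendix III. Proof of Theorem 3

Let $L=\lfloor\sqrt n\rfloor$.

### A. Lower Bound

Fix $C$, put $\varepsilon=1/(8C)$, and take $n$ large enough that $L\le\varepsilon n$. Every agent has one action of each of $2^L$ colors. Colors have types in $\{1,\dots,L+1,\infty\}$.

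Call a set independent if, for every finite $t$, it has at most $t$ actions of type at most $t$. This defines a laminar matroid. Let $\rho$ be its rank function. On sets of size at most $j+1$, the constraints with $t>j$ have no effect.

Suppose the types $1,\dots,j$ have been assigned, with $j<L$, and $2^{L-j}$ colors remain alive. Give the alive colors type $\infty$, and let

$$G_j(\mathcal S)=\rho(\mathcal S)+\varepsilon|\mathcal S|.$$

Every circuit has at most $j+1$ elements. So $j$ neighbors reveal an action's exact marginal gain in any profile, and $\beta_j(G_j)\le1$. Also, $\mathrm{OPT}\ge n$.

Let $z$ be the expected fraction of agents that select alive colors at bandwidth $j$. Efficiency gives

$$\frac n{2C}\le L+\varepsilon n+zn,\qquad\text{so}\qquad z\ge\frac1{4C}.$$

Assign type $j+1$ to the more frequently selected half of the alive colors. These carry a fraction at least $1/(8C)$ of the agents. After $L$ phases, give the last color type $L+1$.

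With the final types, let $s_j$ count the actions of type $j$ in $\mathcal S$. For $j=1,\dots,L$, define

$$H_j(\mathcal S)=\rho(\mathcal S)+\varepsilon\big(s_j+\min\{|\mathcal S|-s_j,\ L+1\}\big).$$

Each $H_j$ is non-decreasing and submodular. It agrees with $G_{j-1}$ on sets of size at most $j$, so

$$V_{j-1}(H_j)\ge\frac{\varepsilon n}{8C}=\frac n{64C^2}.$$

All the $H_j$ agree on sets of size at most $L+1$, and $\rho\le L+1$. Hence some $j$ satisfies

$$V_L(H_j)\le2(L+1)+\varepsilon n/L=O(\sqrt n).$$

Therefore $D=\Omega(\sqrt n/C^2)$.

### B. Upper Bound

At bandwidth $b$, define a base algorithm that chooses between two options with equal probability:

- run Ratchet with $\lambda=1$;
- play a best set of $b+1$ actions belonging to distinct agents.

Let $Q_b$ be its expected value. The base algorithm has efficiency loss at most 96. Also, $Q_b\ge(b+1)\mathrm{OPT}/(2n)$, as seen by taking the $b+1$ optimal actions with the largest $v_i$ from Appendix I.

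At bandwidth $\alpha$, with probability $1/2$ run the base algorithm at $\alpha$. Otherwise, draw $b$ uniformly from $\{0,\dots,L\}$ and run it at $\min\{b,\alpha\}$. This gives $C\le192$.

Now let $\alpha\le\alpha'$. If $\alpha'\le L$, then

$$V_\alpha\le\max_{b\le\alpha}Q_b\le2(L+1)V_{\alpha'}.$$

If $\alpha'>L$, then

$$V_{\alpha'}\ge\frac{Q_{\alpha'}}2\ge\frac{\mathrm{OPT}}{4\sqrt n}\ge\frac{V_\alpha}{4\sqrt n}.$$

Hence $D=O(\sqrt n)$. ∎
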